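# On the Number of Policy Improvements in the Bernoulli One-Armed Bandit

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Bellman (1956) studied the repeated choice between a machine with a known probability $s$ of success and a machine whose probability of success has a prior distribution $F$, returns being discounted by a factor $a$. He showed that the optimal policy is described by a table of critical values $s(m,n)$, one for each record of $m$ successes and $n$ failures. These values are now called Gittins indices (Gittins, 1979). They are usually computed by backward induction on a truncated problem (see Edwards, 2019).

Bellman's own method was successive approximation to the return function, with an error bound that falls by a factor $a$ at each step. In his last section he recommends starting from a guessed table instead, but he does not estimate the gain. We ask here how quickly a guessed table converges when it is improved repeatedly.

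The procedure is now known as policy iteration (Howard, 1960). Puterman and Brumelle (1979) identified it with Newton's method. Superlinear and quadratic rates are known under various hypotheses (see also Santos and Rust, 2004; Bokanowski, Maroso and Zidani, 2009). For finitely many states and a fixed discount factor, the number of steps is polynomial in the size of the problem (Ye, 2011; Scherrer, 2013). For the total reward criterion it can remain superpolynomial even after the data are perturbed (Christ and Yannakakis, 2022).

In Bellman's problem, geometric convergence gives accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ steps, and quadratic convergence would give it in $O(\log\log(1/\varepsilon))$. We know of no sharper estimate. We shall show that the number of steps is governed by the iterated logarithm $\log^*$.

For every prior, every discount factor and almost every $s$, any initial policy becomes exactly optimal for the first $N$ trials after $2\log^*N+O(1)$ improvements. The factor 2 cannot be reduced, and the exceptional set of $s$ cannot be omitted. For a class of priors including all beta distributions, starting from the myopic policy, the number is $\log^*N+O(1)$ for almost every $s$. For these priors and almost every discount factor, the error in each entry of the $k$-th table is the reciprocal of a tower of exponentials of height $k+O(1)$. Throughout, we count improvement steps, each policy being evaluated exactly.

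The cause is arithmetical. A wrong decision survives an improvement only when it is supported by a later wrong decision. Both must occur at lattice points very near the optimal boundary, and such points are sparse.

We formulate the problem in §2 and derive a recurrence for the wrong decisions in §3. The results are stated in §4. Two lemmas on posterior distributions occupy §5, and §§6–8 contain the proofs.

## 2. Formulation of the problem

Machine I pays one unit with probability $r$, where $r$ has a distribution $F$ with $F((0,1))>0$. Machine II pays one unit with probability $s$. We assume $0<a,s<1$.

A *state* is a pair $x=(m,n)$ of non-negative integers. We write $|x|=m+n$, $e_1=(1,0)$, $e_2=(0,1)$, and $x<y$ if $y-x$ is a non-zero state. Put $L_x(r)=r^m(1-r)^n$. The posterior $F_x$ is proportional to $L_x\,dF$. It has expectation operator $E_x$, mean $b(x)$ and variance $v(x)$.

Under continued use of machine I the state is a Markov chain $X_t$, with expectation $\mathbb E_x$ and transition operator
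$$Ph(x)=b(x)h(x+e_1)+(1-b(x))h(x+e_2).$$
The optimal return is the bounded solution of Bellman's equation $f=\max\{b+aPf,\ s/(1-a)\}$. With $V=f-s/(1-a)$, this reads
$$V=A^+,\qquad A=b-s+aPV. \tag{2.1}$$

A *policy* is the set $S$ of states at which machine I is used. Its return is $s/(1-a)+V^S$, where $V^S$ is bounded and
$$V^S=1_SA^S,\qquad A^S=b-s+aPV^S. \tag{2.2}$$
Its *improvement* is $S'=\{A^S>0\}$. The optimal policy is $S^*=\{A>0\}=\{x:s(x)>s\}$.

Let $S_0$ be empty and $S_{k+1}=S_k'$, so that $S_1=\{b>s\}$ is the myopic policy. The following facts are of a standard kind.

**Lemma 1.** *We have $S_0\subset S_1\subset\dots\subset S^*$. Any policy, after $k+1$ improvements, lies between $S_k$ and $S^*$. Each $S_k$ shrinks as $s$ increases.*

*Proof.* The function $V^S$ is the fixed point of the monotone contraction $T_Sh=1_S(b-s+aPh)$. Since $T_{S'}V^S=(A^S)^+\ge V^S$, we have $V^{S'}\ge(A^S)^+\ge0$. Since $V^S\le V$, we have $S'\subset S^*$.

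If $R\subset S$ and $V^S\ge0$, then $T_RV^S=1_RV^S\le V^S$. Hence $V^R\le V^S$ and $R'\subset S'$. The three assertions follow by induction, using for the last that $V^R$ and $A^R$ decrease with $s$ when $R$ is fixed. ∎

Thus $S_k$ is described by a table. There are numbers $s_k(x)\le s(x)$ such that $x\in S_k$ for $s<s_k(x)$ and $x\notin S_k$ for $s>s_k(x)$.

The letters $c,C$ denote positive constants, which may change from line to line. They may depend on $F$, $a$ and $s$, but never on $k$ or $N$.

## 3. The basic recurrence

For a stopping time $\tau\ge1$ of the sequence of outcomes, put
$$W_\tau(r)=\sum_{t\ge0}a^t\Pr(\tau>t\mid r).$$
The $i$-th derivative of $\Pr(\tau>t\mid r)$ is at most $(2t)^i$ in modulus. Hence the closed convex hull $\mathcal W$ of the $W_\tau$ in $C^2[0,1]$ is compact. Its members satisfy $1\le W\le1/(1-a)$.

We have $A(x)=\max_{W\in\mathcal W}E_x[(r-s)W]$. This gives a form of the ratio formula of Gittins (1979):
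$$s(x)=\max_{W\in\mathcal W}b^W(x),\qquad b^W(x)=\frac{E_x[rW]}{E_xW}=b(x)+\frac{\operatorname{Cov}_x(r,W)}{E_xW}. \tag{3.1}$$
Write $\delta(x)=s(x)-s$. Then
$$\delta\le A\le\frac{\delta}{1-a}\ \text{ on }S^*,\qquad 0\le s(x)-b(x)\le Cv(x). \tag{3.2}$$
Each $b^W$ is a posterior mean, so (3.1) also gives Bellman's inequalities $s(x+e_1)\ge s(x)\ge s(x+e_2)$. They are strict when the support of $F$ is $[0,1]$.

Let $D_k=S^*\setminus S_k$ be the set of wrong decisions at stage $k$. In particular, $D_1=\{x:b(x)\le s<s(x)\}$. The difference $V-V^{S_k}$ equals $A-A^{S_k}$ on $S_k$ and $A^+$ elsewhere. Therefore, if $\tau$ is the first $t\ge1$ with $X_t\notin S_k$,
$$A(x)-A^{S_k}(x)=\mathbb E_x[a^\tau A^+(X_\tau)]. \tag{3.3}$$
Hence
$$x\in D_{k+1}\quad\text{if and only if}\quad 0<A(x)\le\mathbb E_x[a^\tau A^+(X_\tau)]. \tag{3.4}$$

Call a sequence $x_0<\dots<x_k$ in $D_1$ a *chain* if
$$\delta(x_i)\le\frac{2}{1-a}\,a^{|x_j-x_i|}\,\delta(x_j)\qquad(i<j). \tag{3.5}$$
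Every chain satisfies
$$k\le|x_k-x_0|\le C\log\frac{2}{\delta(x_0)}. \tag{3.6}$$

**Lemma 2.** (a) *If $x\in D_{k+1}$, there is a chain $x=x_0<\dots<x_k$, which satisfies (3.5) even without the factor 2.*

(b) *Let $y\in D_k$ and $x<y$. Suppose that a path from $x$ to $y$ has probability $\pi$, and that $\delta\ge d>0$ at all its states after $x$. If $0<\delta(x)\le(1-a)\pi a^{|y-x|}d$, then $x\in D_{k+1}$.*

*Proof.* By (3.4), $A(x)$ is at most the supremum of $a^{|y-x|}A(y)$ over $y\in D_k$, $y>x$. The supremum is attained because $A$ is bounded. Repeating this and using (3.2) proves (a). On the path in (b) we have $\tau\le|y-x|$ and $A(X_\tau)\ge d$, so (3.4) applies. ∎

## 4. Statement of results

Let $K(N)$ be the least $k$ such that $S_k$ and $S^*$ agree at all states with $|x|\le N$. Let $\log^*N$ be the number of times the logarithm must be applied to $N$ to obtain a number at most 1.

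**Theorem 1.** *For every prior $F$, every $a$, and almost every $s$, there is a constant $C$ such that for all $N\ge1$*
$$K(N)\le2\log^*N+C.$$

By Lemma 1, one further step suffices for an arbitrary initial policy. The return from $(0,0)$ is then within $a^N/(1-a)$ of the optimum. So for these $s$, accuracy $\varepsilon$ is reached in $2\log^*(1/\varepsilon)+O(1)$ steps.

**Theorem 2.** *There is a prior with two atoms $p<q$ such that, for every $a$ and every $s\in(p,q)$,*
$$K(N)\ge2\log^*N-C.$$
*For this prior, any $a$, and any function $g$, there are values of $s$ with $K(N)>g(N)$ for infinitely many $N$.*

Call $F$ *thick* if, for some $c,\gamma>0$, we have $F(J)\ge c|J|^\gamma$ for every interval $J\subset[0,1]$ of positive length. Every beta distribution is thick.

**Theorem 3.** *Let $F$ be thick.*

(a) *For every $a$ and almost every $s$, we have $K(N)=\log^*N+O(1)$. For almost every $s<s(0,0)$, the loss $\varepsilon_k=V(0,0)-V^{S_k}(0,0)$ is positive and satisfies $\log^*(1/\varepsilon_k)=k+O(1)$.*

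(b) *For almost every $a$ and every state $x$, we have $s_k(x)<s(x)$ for all $k$, and*
$$\log^*\frac1{s(x)-s_k(x)}=k+O(1).$$
*The implied constant may depend on $F$, $a$ and $x$.*

We use two elementary facts about $\log^*$. Iteration of $T\mapsto C\log(2T)$ brings $N$ below a constant in at most $\log^*N+O(1)$ steps. Iteration of $T\mapsto\exp(T^3)$, starting from a constant, needs at least $\log^*N-O(1)$ steps to reach $N$.

## 5. Two lemmas on posterior distributions

In this section the prior is carried by a set $U\subset(0,1)$ consisting of one or two closed intervals of positive length. Constants depend only on $U$ and $a$. The posterior $F_y$ now makes sense for all $y\in\mathbb R^2$, and $|y|$ still denotes the sum of the coordinates.

For $0\le\theta\le1$ put
$$\phi_\theta(r)=\theta\log r+(1-\theta)\log(1-r),\qquad u(r)=\log\frac r{1-r}.$$
Then $\phi_\theta''\le-1$ and $\phi_\theta-\phi_{\theta'}=(\theta-\theta')u$. The derivative of $E_yh$ in the direction $(\theta,1-\theta)$ is $\operatorname{Cov}_y(h,\phi_\theta)$.

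For a probability measure $\nu$ on $U$, define
$$G_\theta(\nu)=|\operatorname{Cov}_\nu(r,\phi_\theta)|+\operatorname{Var}_\nu\phi_\theta .$$
Let $\|h\|$ be the $C^2$ norm on $U$. For $H>0$, let $\nu^H$ be the probability measure proportional to $H\,d\nu$. We omit $\theta$ when it is fixed.

**Lemma 3.** *For every $\nu$ and $\theta$,*
$$|\operatorname{Cov}_\nu(h,\phi)|\le C\|h\|G(\nu), \tag{5.1}$$
$$\operatorname{Var}_\nu\phi+C_1\operatorname{Cov}_\nu(r^2,\phi)\le C_2|\operatorname{Cov}_\nu(r,\phi)|, \tag{5.2}$$
$$G(\nu^H)\le C\,\frac{\|H\|}{\min H}\,G(\nu), \tag{5.3}$$
*and, if $\|H-1\|\le\frac12$,*
$$|\operatorname{Cov}_{\nu^H}(r,\phi)-\operatorname{Cov}_\nu(r,\phi)|\le C\|H-1\|G(\nu). \tag{5.4}$$

*Proof.* Fix a compact interval $I\subset(0,1)$ containing $U$ in its interior. Functions on $U$ extend to $I$ with comparable norm.

We use a classical sign-change argument (cf. Karlin, 1968; for a related use with posteriors, see Ekström and Wang, 2021). The set $\{r\in I:\phi\ge E\phi\}$ is an interval. If $h$ is convex on $I$, let $\bar h$ be its chord over that interval, or its tangent if the interval is a point. Then $(h-\bar h)(\phi-E\phi)\le0$ on $I$, so
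$$\operatorname{Cov}(h,\phi)\le\max_I|h'|\cdot|\operatorname{Cov}(r,\phi)|. \tag{5.5}$$
Applying this to the convex functions $\pm h-C\|h\|\phi$ and $\phi+C_1r^2$ gives (5.1) and (5.2).

Next, $\operatorname{Cov}_{\nu^H}(r,\phi)=\operatorname{Cov}_\nu(h,\phi)$, where $h=(r-E_{\nu^H}r)H/E_\nu H$. Also $\operatorname{Var}_{\nu^H}\phi\le(\max H/\min H)\operatorname{Var}_\nu\phi$. So (5.3) and (5.4) follow from (5.1). ∎

Write $G_\theta(y)=G_\theta(F_y)$, and let a superscript $W$ refer to the measure $(F_y)^W$. By (5.3), $G_\theta(y)$ changes by at most a constant factor when $y$ moves a bounded distance, or when the measure is weighted by some $W\in\mathcal W$.

Given $\varepsilon>0$, call $y\in\mathbb R^2$ *$\theta$-critical* if
$$|\operatorname{Cov}^W_y(r,\phi_\theta)|\le\varepsilon G_\theta(y)\quad\text{for some }W\in\mathcal W.$$
For $x\in\mathbb Z^2$, let $\Gamma_\theta(x)$ be the supremum of $G_\theta$ over the $\theta$-critical points of $x+[0,1]^2$, or zero if there are none.

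**Lemma 4.** *There are $\varepsilon>0$ and $C$ such that $\sum_x\Gamma_\theta(x)\le C$ for all $\theta\in[0,1]$.*

*Proof.* First fix $\theta$ and $W$, and take all moments under $(F_y)^W$. Put
$$\mu(y)=E_y^W\phi,\qquad M(t)=\sup_{|y|=t}\mu(y).$$
The derivative of $\mu$ in the direction $(\theta,1-\theta)$ is $\operatorname{Var}\phi$. Hence $M$ is non-decreasing, and clearly $|M|\le C$.

Call $y$ *special* if $\operatorname{Var}\phi>0$ and $|\operatorname{Cov}(r,\phi)|\le\varepsilon_0\operatorname{Var}\phi$. By (5.2), we can choose $\varepsilon_0$, depending only on $U$, so that every special point satisfies
$$\operatorname{Cov}(r^2,\phi)<-2|\operatorname{Cov}(r,\phi)|.$$
At such a point, $\phi$ has negative covariance with $r^2$ and with $(1-r)^2$, and positive covariance with $r(1-r)$. Therefore $\mu(y+e_1+e_2)$ exceeds both $\mu(y+2e_1)$ and $\mu(y+2e_2)$. So $\mu$ has a stationary point $y^*$ on the segment joining $y+2e_1$ to $y+2e_2$, and there $\operatorname{Cov}(u,\phi)=0$.

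Now repeat the argument for (5.5) in the variable $u$, with the strictly convex function $e^{\lambda u}$, $\lambda\ne0$. The product $(h-\bar h)(\phi-E\phi)$ is strictly negative at every point of $U$ where $\phi\ne E\phi$. Hence $\operatorname{Cov}(e^{\lambda u},\phi)<0$ at $y^*$, which says that $\mu(y^*+\lambda(e_1-e_2))<\mu(y^*)$.

Thus $y^*$ is the unique maximum point of $\mu$ on the line $|\cdot|=|y|+2$. Moving one unit from $y^*$ in the direction $(\theta,1-\theta)$ gives
$$M(|y|+3)-M(|y|+2)\ge c\operatorname{Var}^W_y\phi\ge cG(y). \tag{5.6}$$

Let $Q$ be a positive integer. By the uniqueness of $y^*$, a line $|y|=t$ contains at most $2Q+1$ special points of the grid $Q^{-1}\mathbb Z^2$. Summing (5.6), we find that the sum of $G$ over all special grid points is at most $CQ^2$.

Finally, take a finite $\varepsilon$-net of $\mathcal W$, and let $Q\ge1/\varepsilon$. Suppose that $y$ is critical by virtue of $W$, with $G(y)>0$. Choose $W_1$ in the net within $\varepsilon$ of $W$, and a grid point $y'$ in the same unit square whose coordinates are within $\varepsilon$ of those of $y$. The function $H=L_{y'-y}W_1/W$ satisfies $\|H-1\|\le C\varepsilon$. By (5.3) and (5.4),
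$$|\operatorname{Cov}^{W_1}_{y'}(r,\phi)|\le C\varepsilon G(y),\qquad \operatorname{Var}^{W_1}_{y'}\phi\ge(c-C\varepsilon)G(y),$$
with constants independent of $\varepsilon$. For a small fixed $\varepsilon$, the point $y'$ is therefore special for $W_1$, and $G(y')\ge cG(y)$. Each grid point lies in at most four unit squares, so summation over the net proves the lemma. ∎

## 6. Proof of Theorem 1

By Lemma 2(a), it suffices to show that a chain with $|x_0|\le N$ has $k\le2\log^*N+C$.

**Reduction to a set $U$.** Let $\Sigma$ be the support of $F$. We discard the countably many $s\in\Sigma$ which are isolated in $\Sigma$ from at least one side. If $s\in\Sigma$, put $p=q=s$. If $\Sigma$ lies on one side of $s$, then $D_1$ is empty. Otherwise let $p<s<q$ be the nearest points of $\Sigma$.

If $p=0$, then $b>s$ whenever $m\ge1$, and $s(0,n)\to0$. If $q=1$, then $s(x)<s$ whenever $n\ge1$, and $b(m,0)\to1$. In both cases $D_1$ is finite and the theorem holds. So assume $0<p\le q<1$.

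Put $\theta(x)=m/|x|$, so that $L_x=\exp(|x|\phi_{\theta(x)})$. If $|x|\to\infty$ and $\theta(x)\to\theta\in(0,1)$, then $F_x$ gives exponentially small mass to the complement of any neighbourhood of the maximum points of $\phi_\theta$ on $\Sigma$.

Let $\theta_0=s$ if $p=q$, and otherwise define $\theta_0$ by $\phi_{\theta_0}(p)=\phi_{\theta_0}(q)$. The maximum points lie strictly to the right of $s$ when $\theta>\theta_0$, and strictly to the left when $\theta<\theta_0$. When $\theta=\theta_0$ they are $p$ and $q$. Both $b(x)$ and $s(x)$ increase with $m$ for fixed $|x|$. It follows that $\theta(x)\to\theta_0$ as $|x|\to\infty$ in $D_1$.

Choose $\eta>0$ with $\rho=ae^{2\eta}<1$. If $p=q$, let $U$ be a closed interval with $s$ in its interior. Otherwise let $U$ consist of two closed intervals, with $p$ and $q$ in their respective interiors, neither containing $s$. We take the end points rational, and the intervals so short that every $\phi_\theta$ oscillates by at most $\eta/2$ on each. Then
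$$F_x([0,1]\setminus U)\le Ce^{-c|x|}\qquad(x\in D_1). \tag{6.1}$$

We apply §5 to $F$ conditioned on $U$. In the rest of this section, $G$, $\Gamma$ and all covariances refer to the conditioned prior. Its other quantities are written $\tilde s$, $\tilde b^W$, $\tilde v$.

**The exceptional values of $s$.** With $z$ and $w$ running over states, define
$$\omega(x)=(1+|x|)^{-3}+\sum_{z>0}|z|^{-5}\sum_{0\le w\le z}\Gamma_{\theta(z)}(x+w).$$
By Lemma 4, $\sum_x\omega(x)<\infty$. The function $\omega$ depends on $s$ only through $U$, for which there are countably many choices. By the Borel–Cantelli lemma, almost every $s$ satisfies $|s(x)-s|\ge\omega(x)$ for all but finitely many $x$. We fix such an $s$.

Call $x\in D_1$ *remote* if $|x|\ge N_0$. If $N_0$ is large, (6.1) and (3.2) show that remote states satisfy
$$\delta(x)\ge\omega(x),\qquad|\tilde s(x)-s(x)|\le\tfrac12\delta(x),\qquad\delta(x)\le C\tilde v(x). \tag{6.2}$$

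When $U$ has two components, the inequalities $b(x)\le s<s(x)$ force the ratio of their posterior masses at a remote state to be bounded above and below. So, with one component or two, for remote $x<y$ the oscillation of $\log L_{y-x}$ on $U$ is at most $C+\eta|y-x|$.

Let $y'$ precede $y''$ on the segment $[x,y]$, and put $t=|y''-y'|$. The oscillation of $\log L_{y''-y'}$ on $U$ is then at most $C+\eta t$. By (5.3), for every $\theta$,
$$G_\theta(y'')\le Ce^{2\eta t}G_\theta(y'),\qquad\tilde v(y'')\le Ce^{\eta t}\tilde v(y'). \tag{6.3}$$

**The shape of a chain.** Write $x\prec y$ if $x,y$ are remote and form a chain. Integrals along segments are taken with respect to $|\cdot|$.

**Lemma 5.** (a) *If $x\prec y$ and $\theta=\theta(y-x)$, then $G_\theta(y)\le C\delta(y)$.*

(b) *If $x\prec y\prec z$ are collinear, then $|z-y|\le C$.*

(c) *If $x\prec y\prec z\prec w$, and $x,y,z$ are not collinear, then $|w-z|\le C\log(2|y-x|)$.*

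*Proof.* Put $t_1=|y-x|$ and $\theta_1=\theta(y-x)$. Suppose first that $[x,y]$ contains a $\theta_1$-critical point $y'$. By (6.3), (6.2) and (3.5),
$$G_{\theta_1}(y)\le Ce^{2\eta t_1}G_{\theta_1}(y')\le Ce^{2\eta t_1}t_1^5\,\omega(x)\le Ct_1^5\rho^{t_1}\delta(y)\le C\delta(y).$$

Suppose instead that there is no such point. The derivative of $\tilde b^W$ along the segment is $\operatorname{Cov}^W(r,\phi_{\theta_1})$. It exceeds $\varepsilon G_{\theta_1}$ in modulus on the connected set $[x,y]\times\mathcal W$, and so has constant sign there. Choose $W$ to attain $\tilde s(x)$ if the sign is positive, and to attain $\tilde s(y)$ if it is negative. Then
$$C\delta(y)\ge|\tilde s(y)-\tilde s(x)|\ge\varepsilon\int_x^yG_{\theta_1}\ge cG_{\theta_1}(y),$$
where the last step uses the final unit of the segment. This proves (a).

Now put $t_2=|z-y|$ and $\theta_2=\theta(z-y)$. By (a), (6.3) and (3.5),
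$$J:=\int_y^zG_{\theta_1}\le Ct_2\rho^{t_2}\delta(z)\le C\delta(z). \tag{6.4}$$
If $\theta_1=\theta_2$, then
$$(\tfrac12-Ca^{t_2})\,\delta(z)\le\tilde s(z)-\tilde s(y)\le CJ\le Ct_2\rho^{t_2}\delta(z).$$
This bounds $t_2$ and proves (b).

Otherwise $\Delta=|\theta_1-\theta_2|\ge1/(t_1t_2)$. Along $[y,z]$ the derivative of $\tilde b^W$ is
$$\operatorname{Cov}^W(r,\phi_{\theta_1})+(\theta_2-\theta_1)\operatorname{Cov}^W(r,u),$$
and $\operatorname{Cov}^W(r,u)\ge c\tilde v$. Choose $W$ to attain $\tilde s(y)$ if $\theta_2>\theta_1$, and to attain $\tilde s(z)$ otherwise. We obtain
$$c\Delta\int_y^z\tilde v\le|\tilde s(z)-\tilde s(y)|+CJ\le C\delta(z). \tag{6.5}$$

The derivative of $\tilde v$ along $[y,z]$ is $\operatorname{Cov}((r-\tilde b)^2,\phi_{\theta_2})$. By (5.1), its modulus is at most $CG_{\theta_1}+C\Delta\tilde v$. So (6.4) and (6.5) give $\tilde v\ge\tilde v(z)-C\delta(z)$ throughout the segment. Inserting this in (6.5), and using $\Delta t_2\ge1/t_1$, we find
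$$\tilde v(z)\le Ct_1\delta(z).$$
Finally, with $t_3=|w-z|$,
$$\delta(z)\le Ca^{t_3}\delta(w)\le Ca^{t_3}\tilde v(w)\le C\rho^{t_3}\tilde v(z)\le Ct_1\rho^{t_3}\delta(z).$$
This proves (c). ∎

**Counting the terms.** Let $x_0<\dots<x_k$ be a chain with $|x_0|\le N$, and put $T_j=|x_k-x_j|$. Since $\delta(x)\ge c(1+|x|)^{-3}$ on $D_1$, (3.6) gives $T_0\le C\log(2N)$. After dropping at most $N_0$ terms, we may suppose that all terms are remote.

Suppose that $x_j,x_{j+1},x_{j+2}$ are collinear. Let $i$ be the last index for which $x_j,\dots,x_i$ are collinear. By Lemma 5(b), $|x_i-x_{j+1}|\le C$. If $i\le k-2$, Lemma 5(c) applied to $x_{i-1},x_i,x_{i+1},x_k$ gives $T_{i+1}\le C$. In any case $k-j\le C$.

Thus, apart from a bounded number of final indices, $x_j,x_{j+1},x_{j+2}$ are not collinear. Lemma 5(c), with $w=x_k$, then gives
$$T_{j+2}\le C\log(2T_j).$$
Since $k-j\le T_j$, it follows that $k\le2\log^*N+C$. ∎

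## 7. Proof of Theorem 2

Define
$$N_0=2,\qquad N_1=4,\qquad N_{j+2}=2^{N_j^2}N_{j+1},\qquad\theta=1-\sum_{j\ge0}\frac1{N_j}.$$
For large $j$ we have $N_{j+2}\le\exp(N_j^3)$, so $\log^*N_j\le j/2+C$.

Put $\ell(x)=m-\theta|x|$. Let $z_j$ be the state with $|z_j|=N_j$ and first coordinate $N_j(1-\sum_{i\le j}1/N_i)$. For $j\ge1$,
$$\epsilon_j:=\ell(z_j)=N_j\sum_{i>j}\frac1{N_i}\quad\text{lies between}\quad2^{-N_{j-1}^2}\quad\text{and}\quad2\cdot2^{-N_{j-1}^2}. \tag{7.1}$$

Choose $0<p<\theta<q<1$ with $\phi_\theta(p)=\phi_\theta(q)$, and give each point mass $\frac12$. The posterior odds of $q$ are $e^{\kappa\ell(x)}$, where $\kappa=u(q)-u(p)$. By (3.1),
$$\frac{s(x)-p}{q-s(x)}=e^{\kappa\ell(x)}\max_{W\in\mathcal W}\frac{W(q)}{W(p)}. \tag{7.2}$$
So $\delta(x)$ is an increasing function of $\lambda(x)=\ell(x)+\lambda_0$, for a suitable constant $\lambda_0$. This function vanishes at zero and has a positive derivative there.

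Let $k$ be large. Start from a fixed state with $\lambda\le0$, and add $z_k$ repeatedly until $\lambda$ becomes positive. This gives a state $y_k$ with
$$0<\lambda(y_k)\le\epsilon_k,\qquad|y_k|\le CN_k/\epsilon_k\le CN_{k+1}.$$
For $j_0\le j<k$ put $y_j=y_{j+1}+z_j$, where $j_0$ is a large constant. Then $\epsilon_j\le\lambda(y_j)\le2\epsilon_j$.

Consider the path from $y_{j+1}$ to $y_j$ on which all the successes come first. Its probability is at least $c^{N_j}$, and $\delta\ge c\epsilon_j$ at all its states after the first. On the other hand, $\delta(y_{j+1})\le C\epsilon_{j+1}$. By (7.1), the ratio $\epsilon_{j+1}/\epsilon_j$ decreases faster than any exponential in $N_j$. So Lemma 2(b) applies at every step if $j_0$ is large.

Since $y_{j_0}\in S^*=D_0$, we obtain $y_k\in D_{k-j_0}$. Hence $K(CN_{k+1})>k-j_0$, which proves the first assertion.

The constant $j_0$ can be taken uniform for $s$ in compact subsets of $(p,q)$. Given any state $x$, we may take $s$ just below $s(x)$ and use $x$ as $y_k$. This shows that $s_k(x)<s(x)$ for all $k$ and $x$.

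Since $\theta$ is irrational, (7.2) shows that the values $s(x)$ with $|x|\ge M$ are dense in $(p,q)$. We may suppose that $g$ takes positive integer values. For every $M$, the union of the intervals $(s_{g(|x|)}(x),s(x))$ over $|x|\ge M$ then contains a dense open subset of $(p,q)$. By Baire's theorem some $s$ belongs to all these unions, and for it $K(N)>g(N)$ infinitely often. ∎

## 8. Proof of Theorem 3

**Local form of the table.** Let $F$ be thick and $|x|=N$. Pinsker's inequality gives
$$L_x(r)\le L_x(\theta(x))\,e^{-2N(r-\theta(x))^2}.$$
By Markov's inequality for the derivative of a polynomial, $L_x$ is at least half its maximum on an interval of length $1/(4N^2)$. Hence, uniformly for large $N$,
$$F_x\{|r-\theta(x)|>N^{-1/3}\}\le e^{-N^{1/3}},\qquad N^{-C}\le v(x)\le CN^{-2/3}. \tag{8.1}$$
In particular, $b(x)$ and $s(x)$ are both $\theta(x)+O(N^{-1/3})$.

Suppose that $s(x)=s+O(N^{-1/3})$. Put $\beta=v(x)/(s(1-s))$, and for $z=(z_1,z_2)$ put $\ell(z)=z_1-s|z|$. We claim that for states $z$ with $|z|\le N^{1/10}$,
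$$s(x+z)-s(x)=\beta\big(\ell(z)+O(N^{-1/10})\big),\qquad v(x+z)\le2v(x). \tag{8.2}$$

By (8.1), conditioning the prior on $|r-s|\le CN^{-1/3}$ changes these quantities negligibly. On that interval $WL_{tz}$ is constant up to a factor $1+O(N^{-7/30})$, uniformly in $W\in\mathcal W$ and $0\le t\le1$. Also
$$(\log L_z)'=\frac{\ell(z)}{s(1-s)}+O(N^{-7/30}).$$
Therefore
$$\frac d{dt}b^W(x+tz)=\operatorname{Cov}^W_{x+tz}(r,\log L_z)=\beta\big(\ell(z)+O(N^{-2/15})\big).$$
Integrating and maximizing over $W$ proves (8.2).

Call the pair $(a,s)$ *regular* if
$$\operatorname{dist}(js,\mathbb Z)\ge cj^{-2}\ \ (j\ge1),\qquad|s(y)-s|\ge|y|^{-3}\ \text{ for all but finitely many }y. \tag{8.3}$$
For each $a$, almost every $s$ gives a regular pair, by the Borel–Cantelli lemma.

**Lemma 6.** *Let $F$ be thick and $(a,s)$ regular.*

(a) *A chain with $|x_0|\le N$ has $k\le\log^*N+C$.*

(b) *For every large $N$ there are an integer $k\ge\log^*N-C$ and a state $y$, with $N\le|y|\le2N$ and $\delta(y)\ge N^{-C}$, such that $y$ belongs to $D_k$ whenever machine II has a success probability $s'\in[s-N^{-C},s]$.*

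*Proof.* (a) Put $T_j=|x_k-x_j|$. By (3.6) and (8.3), $T_0\le C\log(2N)$. Dropping boundedly many terms, we may suppose that $|x_0|$ is large, and then $T_0\le C\log|x_0|$.

Apply (8.2) at $x_0$, and put $d_j=\delta(x_j)/\beta$. By (3.2) and (8.2) we have $d_k\le C$, so (3.5) gives $0<d_j\le Ca^{T_j}$. By (8.3), $|\ell(x_{j+1}-x_j)|\ge cT_j^{-2}$, which dominates the error term in (8.2). Hence
$$cT_j^{-2}\le|d_{j+1}-d_j|\le Ca^{T_{j+1}}.$$
Thus $T_{j+1}\le C\log(2T_j)$, and (a) follows.

(b) Choose $x$ with $|x|=N$ and $s(x+e_2)\le s<s(x+e_1)$. Then (8.2) applies at $x$, and $|\delta(x)|\le C\beta$. With $\lambda(z)=\delta(x)/\beta+\ell(z)$, we have
$$\delta(x+z)=\beta\big(\lambda(z)+O(N^{-1/10})\big).$$

By Dirichlet's theorem and (8.3), for each integer $Q\geq 1$ there is a reduced fraction $i/j$ with $cQ^{1/2}\le j\le Q$ and $|js-i|\le1/Q$. So any $Q$ consecutive multiples of $s$ come within $CQ^{-1/2}$ of every point modulo 1. Consequently, for small $\epsilon$, any $C\epsilon^{-2}$ consecutive lines $|z|=t$, with $t\ge C$, contain a state $z$ with $2\epsilon\le\lambda(z)\le3\epsilon$.

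Fix a small $\epsilon_0$ and put $\epsilon_{j+1}=\exp(-\epsilon_j^{-3})$. Let $k$ be the last index with $\epsilon_k\ge N^{-1/30}$. Then $k\ge\log^*N-C$. Choose states $w_k,w_{k-1},\dots,w_0$ in turn, with
$$2\epsilon_j\le\lambda(w_j)\le3\epsilon_j,\qquad|w_k|\le C\epsilon_k^{-2},\qquad0<|w_j|-|w_{j+1}|\le C\epsilon_j^{-2}.$$
All the $|w_j|$ are less than $N^{1/10}$. Since $|\ell(w_j-w_{j+1})|\le3\epsilon_0<\min(s,1-s)$, we have $w_{j+1}<w_j$.

Put $y_j=x+w_j$. Let $s-\beta\epsilon_k\le s'\le s$, and write $\delta'=s(\cdot)-s'$. Then
$$\beta\epsilon_j\le\delta'(y_j)\le5\beta\epsilon_j.$$
The path from $y_{j+1}$ to $y_j$ with successes first has probability at least $\exp(-C\epsilon_j^{-2})$, and $\delta'\ge\beta\epsilon_j$ at its states after the first. If $\epsilon_0$ is small, Lemma 2(b) applies at every step. So, for the value $s'$, we have $y_j\in D_j$ for every $j$. Take $y=y_k$, and note that $\beta\epsilon_k\ge N^{-C}$ by (8.1). ∎

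**Proof of part (a).** Lemmas 2(a) and 6 give $K(N)=\log^*N+O(1)$ for every regular pair. Hence $\log^*(1/\varepsilon_k)\ge k-C$.

For the reverse inequality we use the following observation. Let $x$ be a fixed state with $s(x)\ge s$, and let $y$ be as in Lemma 6(b). For large $N$ we have $x<y$. Consider the path from $x$ to $y$ with successes first. Its probability is at least $c^N$. By Bellman's inequalities, its states after the first satisfy
$$\delta\ge\min\{\delta(x+e_1),\delta(y)\}\ge N^{-C}. \tag{8.4}$$

Take $x=(0,0)$ and $s<s(0,0)$. By (3.3) and (8.4), $\varepsilon_k\ge c^N$ for some $k\ge\log^*N-C$. As $\varepsilon_k$ is non-increasing, this completes the proof of (a).

**Proof of part (b).** Fix $x$, and write $s(x;a)$ to show the dependence on $a$. We first prove that $(a,s(x;a))$ is regular for almost every $a$.

Let $a<a'\le a_1<1$ and $s=s(x;a)$. The function $W=1+ar$ belongs to $\mathcal W$, so $s-b(x)\ge av(x)/2$. By (2.1), $V$ increases with the discount factor. Since $A(x)=0$ at discount factor $a$, its value at $a'$ is at least $(a'-a)(s-b(x))/a$. By (3.2),
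$$s(x;a')-s(x;a)\ge\tfrac12(1-a_1)\,v(x)\,(a'-a). \tag{8.5}$$
So the inverse of $a\mapsto s(x;a)$ is Lipschitz, and the first condition in (8.3) holds for almost every $a$.

The derivatives $\partial_aW_\tau$ and $\partial_a\partial_rW_\tau$ are uniformly bounded for $a\le a_1$. By (3.1), $s(y;a)$ is therefore Lipschitz in $a$ with constant $Cv(y)$, and this tends to zero as $|y|\to\infty$. Together with (8.5), this shows that for large $|y|$ the set of $a\le a_1$ with $|s(y;a)-s(x;a)|<|y|^{-3}$ has measure $O(|y|^{-3})$. The Borel–Cantelli lemma gives the second condition in (8.3).

Now fix such an $a$, and put $s=s(x)$. Take $y$ and $k$ from Lemma 6(b), and let $s'=s-c_1^N$ with $c_1$ small. By (8.4) and Lemma 2(b), $x\in D_{k+1}$ for the value $s'$. Thus $s(x)-s_{k+1}(x)\ge c_1^N$. It follows that $s_k(x)<s(x)$ for all $k$, and that
$$\log^*\frac1{s(x)-s_k(x)}\le k+C.$$

Conversely, put $\epsilon=\frac12(s(x)-s_{k+1}(x))$ and $s'=s-\epsilon$. Then $x\in D_{k+1}$ for the value $s'$. Lemma 2(a) gives states $x=x_0<\dots<x_k$ which satisfy (3.5), without the factor 2, for $\delta'=\delta+\epsilon$. By (3.6),
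$$k\le|x_k-x_0|\le C\log(2/\epsilon),$$
so $\epsilon$ is small when $k$ is large.

Apart from boundedly many initial terms, (8.3) gives $|\delta(x_j)|\ge|x_j|^{-3}\ge2\epsilon$. Since $\delta'(x_j)>0$, we have $0<\delta(x_j)\le\delta'(x_j)\le2\delta(x_j)$. Also $b(x_j)\le s'<s$. These terms therefore form a chain for the value $s$ itself, and Lemma 6(a) gives $k\le\log^*(1/\epsilon)+C$.

There are countably many states $x$, so the theorem follows. ∎

## 9. Discussion

The theorems bear out Bellman's preference for guessing a policy, as far as the number of steps is concerned. They do not bound the arithmetical work, since each step evaluates a policy on infinitely many states. The additive constants depend on $F$, $a$ and $s$, and we have not estimated them as $a\to1$.

The proof of Theorem 3 applies to any particular pair $(a,s)$ satisfying (8.3). We cannot verify that condition at $s=s(0,0)$ for a specified case, such as the uniform prior with $a=0.9$. To do so would seem to require arithmetical information about the critical values themselves.

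When both machines are unknown, the set of wrong decisions lies near a hypersurface in a four-dimensional lattice, and Lemma 5 has no evident counterpart. The rate of convergence in that problem remains to be found.
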